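# A Logarithmic Round Threshold for Blind Padding in Two-Server Private Histograms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the dummy traffic in the two-server sparse histogram protocol of Bell et al. (CCS 2022). There, one server pads $n$ encrypted records so that the multiplicities seen by the other server are differentially private (DP). This takes one round and $\tilde O(n^{2/3})$ extra records. We show that interaction lowers the overhead to $\tilde O(\sqrt n)$, while the padding server remains *blind*: none of its choices depend on the data. Up to logarithmic factors, a server that saw every record in the clear could not pad more cheaply. We also determine how much interaction the improvement needs. For constant $\varepsilon\le1$ and inverse-polynomial $\delta\le 1/n$, the optimal overhead of blind padding is $n^{2/3\pm o(1)}$ with $o(\log n)$ rounds, and $n^{1/2+o(1)}$ with $\omega(\log n)$ rounds. Our protocol is for semi-honest servers, and it changes neither the clients' messages nor the distribution of the output.

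## 1 INTRODUCTION

Two non-colluding servers can compute a DP histogram over a huge domain with the asymptotic accuracy of a trusted curator. In the protocol of Bell et al. [3], each client sends an encrypted record to server P1. This server replaces the labels by pseudonyms under the encryption, shuffles the records, and forwards them to server P2, which groups them by pseudonym. P2 thereby learns the *anonymized histogram*, that is, the multiset of group sizes. To make this leakage DP, P1 adds dummy groups and duplicates records that it cannot read.

**Padding overhead.** Dummy groups protect all sizes up to $T$ at a cost of about $T^2$ records. Duplication protects the larger sizes at a cost of about $n/T$. Balancing the two gives $n^{2/3}$. Bell et al. also try an interactive variant that first finds the labels of multiplicity above $T$ [3, Appendix E]. There can be $n/T$ such labels, so the worst-case exponent is the same. They close by asking for the least overhead that is possible. We study this question for protocols that work by padding.

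**Our contributions.** We add one operation to their protocol. P1 may send the records in several batches, and after each batch P2 may return encrypted pseudonyms for P1 to duplicate. The *overhead* counts all extra records, in both directions. Our results can be summarized as follows (see Section 2.2 for the model).

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and $c\ge1$, and let $\delta=n^{-c}$. Let $K_r$ be the least expected overhead of an $(\varepsilon,\delta)$-private blind padding protocol with $r=r(n)$ rounds.*

1. *If $r=o(\log n)$, then $K_r=n^{2/3\pm o(1)}$.*
2. *If $r=\omega(\log n)$, then $K_r=n^{1/2+o(1)}$. Moreover, $O(\log^2 n)$ rounds suffice for overhead $\sqrt n\cdot\mathrm{polylog}(n)$.*
3. *Every $(\varepsilon,\delta)$-private padding protocol, blind or not, has expected overhead $\Omega(\sqrt n)$ on some input.*

The new results are the protocol behind part 2 (Theorem 5, which covers all $\varepsilon\le 1$ and $\delta>0$) and the lower bound in part 1 (Theorem 11). The upper bound in part 1 is from [3], and part 3 is a standard argument.

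These statements concern the padding only: total communication remains linear in $n$. Our logarithmic factors are large, and we claim no practical speedup.

**Related work.** The first two steps of our protocol are those of [3], with different parameters. Dummies for each multiplicity appear earlier in [8], and negative binomial noise in [9]. Nebula [12] combines such dummies with sampling, which adds sampling error to the counts. One-sided noise for a single count is studied in [4], and dummies that hide the sizes of random batches in [6]. We know of no earlier protocol of the kind considered here with an exponent below $2/3$, and of no earlier lower bound on its rounds.

In the central model, the optimal $\ell_1$-error for anonymized histograms is $\Theta(\sqrt n)$ for constant $\varepsilon$ [1, 10, 11]. Part 3 adapts the lower bounds in those works.

Our analysis borrows three ideas: clones [5], averaging a likelihood ratio over shuffled reports [2], and the principle that sampling protects the members of a large crowd [7]. Here every record is delivered in the end, so sampling protects a group only for a while. The main task is to pad the group before that protection runs out.

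## 2 BACKGROUND & MODEL

### 2.1 Privacy

A randomized view $V$ is $(\varepsilon,\delta)$-DP if $\Pr[V(X)\in E]\le e^\varepsilon\Pr[V(X')\in E]+\delta$ for all events $E$ and all inputs $X,X'$ that differ in one record. If $\varepsilon\le1$ and the inputs differ in $d$ records, iterating gives *group privacy*:
$$\Pr[V(X)\in E]\le e^d\big(\Pr[V(X')\in E]+d\delta\big).$$

The distribution $\mathsf{TSDLap}(W,z)$ on $\{0,\dots,2z\}$ has mass proportional to $e^{-|x-z|/W}$. The distribution $\mathsf{NBin}(a,\phi)$ has mass $\binom{k+a-1}{k}(1-\phi)^a\phi^k$ at $k\ge0$ and mean $a\phi/(1-\phi)$. Summing independent negative binomials with the same $\phi$ adds their parameters $a$.

We use Chernoff bounds and the following form of Bernstein's inequality. If $S$ is a sum of independent variables in $[0,\xi]$ and $\mathbb E S=a$, then
$$\Pr\big[|S-a|>\sqrt{2\xi aL}+\xi L\big]\le2e^{-L}.\tag{1}$$

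### 2.2 Setting & Threat Model

The servers are semi-honest and do not collude. The input is a list of $n$ labels. A *handle* is an encrypted label, of which P1 can make unlinkable copies.

**Definition 2 (Padding protocol).** P1 starts with one handle per input, and it can create handles for dummy labels outside the input domain. In each of $r$ rounds, it sends P2 a shuffled batch of copies of its handles. Every input handle must be sent at least once.

P2 sees the labels through *pseudonyms*, given by a random injective renaming that is the same in all rounds. After each round but the last, P2 returns a list of handles, which P1 may copy later. Each returned handle is for a pseudonym that P2 has seen, or for a public blank label $\perp$.

The *overhead* is the number of handles transmitted in both directions, minus $n$. The protocol is $(\varepsilon,\delta)$-*private* if the view of P2 is $(\varepsilon,\delta)$-DP.

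**Definition 3 (Blind protocol).** A protocol is *blind* if P1 follows a random *plan* drawn independently of the input. The plan fixes the length of every reply. For every round, it also fixes how many copies to send of each input position, each dummy label, and each position in an earlier reply.

The choices in a plan may be arbitrarily correlated, and P2 may be fully adaptive. In a blind protocol P1 receives only a predetermined number of ciphertexts, so the interaction reveals nothing to it.

## 3 BASELINES

### 3.1 One Round

The padding of Bell et al. is blind and has one round. In the regime of Theorem 1, it is private with expected overhead $O(n^{2/3}\log(1/\delta)/\varepsilon)$ [3, Theorem 13].

### 3.2 A Server That Sees the Data

The next bound follows the encoding method of [1, 10, 11].

**Theorem 4.** *Let $n\ge16$. Even if P1 knows all labels, every $(\varepsilon,\delta)$-private padding protocol has expected overhead at least $\lfloor\sqrt n/2\rfloor(1-\delta)/(1+e^\varepsilon)$ on some input.*

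*Proof.* Let $k=\lfloor\sqrt n/2\rfloor$ and draw $\zeta\in\{0,1\}^k$ uniformly. Give label $i\in[k]$ to $2i-1+\zeta_i$ records, and label $0$ to the remaining records, of which there are more than $2k$. The order of the labels by count does not depend on $\zeta$.

Let P2 sort its total counts and read $\zeta_i$ from the entry at the rank of label $i$. Each sorted padded count is at least the corresponding true count, and the excesses sum to at most the overhead. So the number of wrong bits is at most the overhead. Flipping $\zeta_i$ changes one record, so by DP each bit is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)$. ∎

## 4 TECHNICAL OVERVIEW

This section gives intuition and ignores logarithmic factors. We must hide whether one group, the *target*, has size $m$ or $m+1$.

**Common and rare sizes.** P1 can afford to duplicate records at rate $1/\sqrt n$. If more than $\sqrt n/m$ groups have size $m$ or slightly less, some of them grow to sizes $m$ and $m+1$, and they cover the target. Groups of rare sizes number only $\sum_m\sqrt n/m\approx\sqrt n$, so P1 could afford to pad each of them. However, P1 cannot find them, and P2 must not learn their sizes before they are padded.

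**Marking groups as their crowd leaves.** The hard case is a target of size $m$ next to many groups of size $m+5$. Duplication cannot shrink those groups to cover it. A constant-rate sample cannot single it out either.

We let P1 release the records gradually. For a while, the target is hidden among larger groups whose last records have not yet arrived. This crowd thins out over time. As soon as few groups share some current count, P2 marks all of them and P1 pads them. If the rounds are fine enough, the target is marked while it still has company.

In the proof, we replace the adaptive marking time by a stopping time that depends only on the group's own arrivals. The view of P2 then becomes a function of shuffled independent reports.

**Why few rounds fail.** With $o(\log n)$ rounds, there is a scale $m=n^{1/3+o(1)}$ at which the crowd disappears within one round. Before that round, P2 cannot pick out the target. After it, the target is already exposed.

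## 5 OUR PROTOCOL

The protocol is given in Figure 1. There $C_0$ is a sufficiently large absolute constant, and $p$ trades rounds against overhead.

> **Public parameters:**
> - $\alpha=\varepsilon/C_0$, $\;L=\lceil10\ln(n/\delta)\rceil$, $\;W=\lceil500L/\alpha^2\rceil$, $\;T=WL$.
> - $\mathcal Z=\mathsf{TSDLap}(W,z)$ with $z=W(L+1)$; $\;\rho=1/\sqrt n$, $\;\phi=e^{-1/W}$.
> - Release rate $p\in[1/W,1/2]$, and $r=\lceil2\ln(n)/p\rceil+1$.
> - $b=2W^4e^{2pW}$, $\;\Lambda=6Wb\sqrt n$, $\;\ell=\lceil r\Lambda(1+\ln n)+3\sqrt n\rceil$.
>
> **Inputs:** P1 holds a *pool* containing the input handles.
>
> **Protocol:**
>
> (1) For each $j\in[T]$, P1 draws $Z\sim\mathcal Z$ and adds $Z$ new dummy labels to the pool, with $j$ copies each.
>
> (2) For each element now in the pool, P1 adds $\mathsf{NBin}(\rho,\phi)$ copies of it.
>
> (3) For $t=1,\dots,r$:
> - (a) P1 removes each pool element independently with probability $p$, and sends the removed elements in random order. If $t=r$, it sends the entire pool and the protocol ends.
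> - (b) Let $o_j$ be the number of unmarked pseudonyms that P2 has received exactly $j\ge1$ times so far, ignoring $\perp$. P2 permanently marks all of them if $j\ge\sqrt n$ or $j\,o_j\le\Lambda$.
> - (c) P2 returns a handle for every marked pseudonym. It brings the list to length $\ell$ by truncating it or by adding blanks.
> - (d) For each returned handle, P1 draws a fresh $Z\sim\mathcal Z$ and adds $Z$ copies to the pool.

**Figure 1: The interactive padding protocol.**

**Theorem 5.** *Let $n\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $W=O(\varepsilon^{-2}\log(n/\delta))$ be as in Figure 1. For every $p\in[1/W,1/2]$, there is an $(\varepsilon,\delta)$-private blind padding protocol with at most $\lceil2\ln(n)/p\rceil+1$ rounds and expected overhead $O(W^{12}e^{2pW}\sqrt n)$.*

If $n<W^6$, we only run Step (1), with $T=n$, and send everything at once. This costs at most $zn(n+1)=O(W^{11}\sqrt n)$, and its privacy is checked in Appendix A.1. From now on, $n\ge W^6$.

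Figure 1 is clearly blind. Step (1) adds at most $zT(T+1)\le W^6\le n$ elements. Step (2) adds at most $2W\sqrt n$ in expectation. Step (3) costs at most $r\ell(1+2z)=O(W^{12}e^{2pW}\sqrt n)$. It remains to prove privacy.

### 5.1 Instantiating Handles

In [3], a record with label $x$ has three components:

- an ElGamal encryption of a hash $\mathsf H(x)$ under the key of P2;
- an ElGamal encryption of $x$ under a joint key;
- a value, encrypted homomorphically for P1 and then wrapped for P2.

P1 raises the first component to a secret power $\mathsf K$, so that P2 decrypts the pseudonym $\mathsf H(x)^{\mathsf K}$.

A handle consists of the first two components after this exponentiation. P1 rerandomizes both whenever it sends them. One copy of each input carries the client's value, and every other record carries a fresh encryption of zero. To return a handle, P2 encrypts the pseudonym under its own key and rerandomizes a matching second component. Blanks use a fixed public group element, and P2 discards them on receipt.

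Under the assumptions of [3] (semantic security, and pseudorandomness of $\mathsf H(\cdot)^{\mathsf K}$ with a random oracle), this realizes Definition 2. Indeed, P1 receives only fresh ciphertexts that it cannot decrypt. P2 can recover only the pseudonyms, which a hybrid argument replaces by random ones. After round $r$, P2 holds the true groups with their correct sums, together with dummy groups of sum zero. The aggregation and thresholding steps of [3] then run unchanged.

### 5.2 Privacy Analysis

Write $x\lesssim y$ if $x\le e^{O(\alpha)}y+O(n^2e^{-L})$, where the hidden constants are absolute and independent of $C_0$. Write $x\approx y$ if also $y\lesssim x$. We chain these relations only a constant number of times. The lemmas below are proved in Appendix A.

A *group* is the set of pool elements with a given label before Step (3). Fix any collection of *other groups* with at most $2n$ elements in total. The experiment $\mathsf P_u$ applies Step (2) to them, adds a target group of size exactly $u$, and runs Step (3) without truncating the replies. We write $\mathsf E_u$ for its expectation. Let $E$ be an event in the view of P2.

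**Lemma 6 (Reduction).** *The protocol is $(\varepsilon,\delta)$-private if $\mathsf P_m(E)\approx\mathsf P_{m+1}(E)$ for all $m\in[T,2n]$, all other groups, and all $E$.*

Fix such an $m$. The *level* $C(t)$ of a group is the number of its elements sent in rounds $1,\dots,t$. Copies made in Step (3d) are not counted. For $t<r$, put $q_t=(1-p)^t$. A group of size $u$ is at level $c$ at time $t$ with probability
$$\beta_u^t(c)=\binom uc(1-q_t)^cq_t^{u-c}.$$
The release times are independent and identically distributed. Hence, *given $C(t)$, the law of the earlier levels does not depend on the size of the group.*

Let $t_0$ be the first time with $mq_{t_0}\le2W/5$. Since $p\le1/2$ and $q_{r-1}\le n^{-2}$, we have $1\le t_0<r$ and $mq_{t_0}>W/5$. Let $N_u$ be the expected number of other groups that have size $u$ after Step (2), and let $B=b\sqrt n/m$.

A *cell* is a pair $(t,c)$ with $t_0\le t<r$ and $m-W\le c\le m+1$. It is *crowded* if $c<\sqrt n$ and
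$$N_u\,\beta_u^t(c)\ge B\quad\text{for some }u\in[m-W,m+W].$$
We call such a $u$ a *witness*. All other cells are *sparse*. These notions are deterministic. Note that if any cell has $c<\sqrt n$, then
$$m+W\le2\sqrt n\qquad\text{and}\qquad B\ge W^4e^{2pW}.\tag{2}$$

A *stopping rule* is a stopping time $\sigma$ for the sequence of levels that stops only in sparse cells, and may be infinite. We apply the same rule to all groups. Draw the noise of Step (3d) in advance, one variable $Z_t$ for each group and round. The *report* of a group of size $u$ is
$$Y=\begin{cases}\big(C(1),\dots,C(\sigma),\;u+Z_\sigma\big)&\text{if }\sigma<\infty,\\ \big(C(1),\dots,C(r)\big)&\text{otherwise.}\end{cases}$$
The reports of different groups are independent.

**Lemma 7 (Simulation).** *For every stopping rule there is a function $\Phi$ of the multiset of reports, with values in $[0,1]$, such that*
$$\big|\mathsf P_u(E\cap\mathcal A)-\mathsf E_u[\Phi\,1_{\mathcal A}]\big|\le ne^{-L}$$
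*for every $u$ and every event $\mathcal A$ determined by the target's report.*

The next three lemmas describe three ways in which the target is protected. Let $\mathcal A_0$ be the event that it is in a crowded cell at time $t_0$.

**Lemma 8 (Early marking).** *We have $\mathsf P_m(\mathcal A_0)\approx\mathsf P_{m+1}(\mathcal A_0)$ and $\mathsf P_m(E\setminus\mathcal A_0)\approx\mathsf P_{m+1}(E\setminus\mathcal A_0)$.*

**Lemma 9 (Cover from below).** *If $u$ is a witness and $u\le u'\le m+W$, then $\mathsf P_u(E)\approx\mathsf P_{u'}(E)$.*

**Lemma 10 (Cover from above).** *Suppose that witnesses exist and that all of them exceed $m$. Let $y=\mathsf P_{m+W}(E)$, let $s\in\{m,m+1\}$, and let $\pi_s$ be the maximum of $\beta_s^t(c)$ over crowded cells. Fix a time $t_1$ and a set of crowded cells at that time, and let $\mathcal A$ be the event that the target is in one of them. Then*
$$\mathsf P_s(E\cap\mathcal A)\lesssim\mathsf P_s(\mathcal A)\,y+\alpha\pi_sy\qquad\text{and}\qquad\mathsf P_s(\mathcal A)\,y\lesssim\mathsf P_s(E\cap\mathcal A)+\alpha\pi_sy.$$

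*Proof of Theorem 5.* Let $x_s=\mathsf P_s(E)$. By Lemma 6, it suffices to show $x_m\approx x_{m+1}$. If there is no witness, then $\mathcal A_0$ is empty and Lemma 8 applies. If some witness $u$ is at most $m$, then Lemma 9 gives $x_m\approx x_u\approx x_{m+1}$.

Otherwise we use Lemma 10 twice. First, apply it to the single cell that attains $\pi_s$. This gives $\pi_sy\lesssim x_s+\alpha\pi_sy$, and hence $\pi_sy\lesssim x_s$. Next, apply it to $\mathcal A_0$. Together with Lemma 8, for $\{s,s'\}=\{m,m+1\}$ we get
$$\begin{aligned}
x_s&\lesssim\mathsf P_s(E\setminus\mathcal A_0)+\mathsf P_s(\mathcal A_0)\,y+\alpha\pi_sy\\
&\lesssim\mathsf P_{s'}(E\setminus\mathcal A_0)+\mathsf P_{s'}(\mathcal A_0)\,y+\alpha\pi_sy\\
&\lesssim x_{s'}+\alpha(\pi_s+\pi_{s'})\,y\\
&\lesssim x_{s'}+\alpha(x_s+x_{s'}).
\end{aligned}$$
Rearranging yields $x_s\lesssim x_{s'}$. ∎

## 6 A LOWER BOUND FOR FEW ROUNDS

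**Theorem 11.** *Let $n$ be sufficiently large, $\varepsilon\le1$ and $\delta\le1/n$. For every $r\ge1$, every $(\varepsilon,\delta)$-private blind padding protocol with $r$ rounds has expected overhead at least*
$$n^{2/3}\exp\big(-20\lceil\sqrt{r\ln n}\,\rceil\big).$$

The proof is in Appendix B.

*Proof of Theorem 1.* Part 1 follows from Theorem 11 and Section 3.1. Part 3, and with it the lower bound in part 2, follows from Theorem 4.

For the upper bounds in part 2, note that $W=O(\log n)$. Apply Theorem 5 with $p=\max\{1/W,\,4\ln(n)/r\}$. This uses at most $r$ rounds, and $e^{2pW}\le e^2n^{8W/r}=n^{o(1)}$. Taking $p=1/W$ instead gives $O(\log^2n)$ rounds and overhead $O(\sqrt n\log^{12}n)$. ∎

## 7 CONCLUSIONS AND OPEN QUESTIONS

In the regime of Theorem 1, the exponent $2/3$ is optimal for blind padding with $o(\log n)$ rounds. With $\omega(\log n)$ rounds it drops to $1/2$, which is optimal for all padding. We do not know the exact exponent at $r=\Theta(\log n)$, or the right dependence on $\varepsilon$ and $\delta$. We have not implemented the protocol, and a much tighter analysis would be needed for it to compete at realistic sizes.

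Theorem 11 relies on blindness. It leaves open whether a few rounds can beat $2/3$ when P1 may act on DP information about the data. Neither lower bound addresses protocols based on general secure computation.

## A MISSING PROOFS FROM SECTION 5

Call two distributions *close* if their probabilities of every event are related by $\approx$. Closeness is preserved by post-processing and by taking a product of two close pairs.

Adjacent masses of $\mathcal Z$ differ by a factor of at most $e^{1/W}$. Comparing each $x<W$ with $x+WL$, and using symmetry, gives
$$\Pr[Z<W]=\Pr[Z>2z-W]\le e^{-L}.\tag{3}$$
In particular, $Z$ and $Z+1$ are $(1/W,e^{-L})$-indistinguishable.

### A.1 Proof of Lemma 6

We run the protocol with parameter $n$ on inputs of at most $n$ records. Changing a record is a removal followed by an addition. So it suffices to show that the views are close when one label has $v$ or $v+1$ records and all else is equal. For large $C_0$, we then have $e^{O(\alpha)}\le e^\varepsilon$ and $O(n^2e^{-L})\le\delta$.

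*Small counts.* Suppose $v<T$. The view is a post-processing of the numbers of groups of each size after Step (1). At most two of these numbers change, each by one, and each has independent noise $\mathcal Z$. So the views are $(2/W,2e^{-L})$-indistinguishable. With $T=n$, this also shows that the protocol used for $n<W^6$ is $(4/W,6e^{-L})$-private, which suffices.

*Truncation.* Step (2) adds $S\sim\mathsf{NBin}(a,\phi)$ elements in total, with $a\le2\sqrt n$. Since $\mathbb E\,e^{S/(2W)}=(1+\sqrt\phi)^a\le2^a$, we have
$$\Pr[S\ge n]\le2^{2\sqrt n}e^{-n/(2W)}\le e^{-L}.$$
If $S<n$, at most $3\sqrt n$ groups are ever marked at a count $j\ge\sqrt n$. Each round marks at most $\sum_{j<\sqrt n}\Lambda/j\le\Lambda(1+\ln n)$ further groups. So truncation occurs with probability at most $e^{-L}$, and we may ignore it.

*Large counts.* Suppose $v\ge T$, and condition on Step (1). The label gains $\mathsf{NBin}(v\rho,\phi)$ or $\mathsf{NBin}((v+1)\rho,\phi)$ copies. At any $k<n$, the ratio of the second mass to the first is
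$$(1-\phi)^\rho\prod_{i=0}^{k-1}\Big(1+\frac\rho{i+v\rho}\Big)\in\Big[(2W)^{-\rho},\;e^{1/v+\rho(1+\ln n)}\Big],$$
which is $e^{\pm O(\alpha)}$. Values $k\ge n$ have probability at most $e^{-L}$. Given $k$, the two experiments are $\mathsf P_m$ and $\mathsf P_{m+1}$ with $m=v+k\in[T,2n]$. Summing over $k$ completes the proof. ∎

### A.2 Proof of Lemma 7

*Sparse cells get marked.* Consider a sparse cell $(t,c)$ with $c<\sqrt n$, so that (2) holds. We bound the expected number of other groups in it.

- Groups of size below $m-W$ cannot reach it.
- Sizes in $[m-W,m+W]$ contribute at most $(2W+1)B$.
- A larger group is in the cell only if at least $W$ of its first $m+W+1$ elements are unsent at time $t_0$. That number has mean at most $W/2$, so the probability is at most $e^{-W/6}\le1/(2n)$.

The total is at most $(2W+2)B$, and the groups are independent. By a Chernoff bound, the cell holds at most $5WB$ groups, including the target, except with probability $e^{-L}$. There are at most $r(W+2)\le n$ cells. Let $G$ be the event that the bound holds in all sparse cells with $c<\sqrt n$, so that $\mathsf P_u(G)\ge1-ne^{-L}$ for every $u$.

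The count of an unmarked group equals its level, and $c\cdot5WB\le\Lambda$. Unmarked groups at a level $c\ge\sqrt n$ are always marked. So on $G$, every group that is in a sparse cell at time $t$ is marked by that time.

*Simulation.* Modify the experiment so that, after Step (3b) of round $t$, every group with $\sigma=t$ is marked by force. By induction on $t$, this changes nothing on $G$.

The modified view can be generated round by round from the multiset of reports. Give the reports random pseudonyms. Up to its time $\sigma$, read a group's levels from its report. At time $\sigma$, put $(u+Z_\sigma)-C(\sigma)$ elements with its pseudonym into the pool. These stand for its unsent elements together with the copies made in that round, all of which are released by the same rule. Sample all other copies afresh, and compute the marks from the simulated counts and the stopping times.

Let $\Phi$ be the probability that this simulation produces a view in $E$. ∎

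### A.3 Proof of Lemma 8

We have
$$\frac{\beta_{m+1}^{t_0}(c)}{\beta_m^{t_0}(c)}=\frac{(m+1)\,q_{t_0}}{m+1-c}.$$
Recall that $100L/\alpha^2<mq_{t_0}\le2W/5$. Under either size, a Chernoff bound gives $m+1-C(t_0)=(1\pm\alpha)(m+1)q_{t_0}$ except with probability $e^{-L}$. In that case the ratio is $e^{\pm O(\alpha)}$, and $(t_0,C(t_0))$ is a cell. So the two laws of $C(t_0)$ are close, which proves the first claim.

For the second claim, use the rule that stops at $t_0$ in a sparse cell and never stops otherwise. Let $\mathcal S$ be the event that the target stops. It agrees with the complement of $\mathcal A_0$ except with probability $e^{-L}$.

Given $C(t_0)$, the earlier levels do not depend on the size $s$. Hence $\mathsf E_s[\Phi1_{\mathcal S}]$ is the expectation of one fixed $[0,1]$-valued function of the independent pair $(C(t_0),\,s+Z)$. The laws of this pair for $s=m$ and $s=m+1$ are close. Now apply Lemma 7. ∎

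### A.4 Proof of Lemma 9

Assume $i=u'-u\in[1,2W]$. For each other group $g$, let $\kappa_g$ be the smaller of its probabilities of having size $u$ and size $u'$ after Step (2). We first show that $\sum_g\kappa_g\ge W$.

Let $v$ be the size of $g$ before Step (2), and let $a=v\rho$. If $v\le u/2$, then $a\le1$ by (2). So $g$ has size $u$ afterwards with probability at most $\phi^{u/2}\le e^{-(L-1)/2}\le1/(2n)$. Since $N_u\ge B$, the groups with $u/2<v\le u$ contribute at least $B/2$ to $N_u$.

For such a group, put $k=u-v$. Its probability of size $u'$, divided by that of size $u$, is
$$\phi^i\prod_{j=k}^{k+i-1}\frac{j+a}{j+1}\ \ge\ \frac{\min\{1,a\}}{e^2\,i}\ \ge\ \frac m{8e^2W\sqrt n}.$$
For the first inequality, if $a\ge1$ then every factor is at least one. If $a<1$, the factors increase with $j$, and the product for $k=0$ is at least $a/i$. The second inequality uses $v\ge m/4$ and (2). The right-hand side is below one, so $\sum_g\kappa_g\ge b/(16e^2W)\ge W$.

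We finish with the clone argument of [5]. Generate the size of $g$ as follows. With probability $2\kappa_g$ it is a *clone*, and takes size $u$ or $u'$ by a fair coin. Otherwise its size follows the residual distribution. The number $D$ of clones is at least $W$, except with probability $e^{-W/4}\le e^{-L}$.

Condition on $D\ge W$ and on the sizes of the non-clones. The multiset of all sizes is then determined by how many of the clones and the target have size $u'$. This number is $\mathrm{Bin}(D,1/2)$ under $\mathsf P_u$, and $1+\mathrm{Bin}(D,1/2)$ under $\mathsf P_{u'}$. The likelihood ratio at $x$ is $x/(D-x+1)$, which is $e^{\pm O(\alpha)}$ for $|x-D/2|\le\alpha D$. Under both laws, the remaining values have probability at most $e^{-L}$. The view is a post-processing of the multiset of sizes. ∎

### A.5 Proof of Lemma 10

Let $\sigma$ be the first time after $t_1$ at which the group is in a sparse cell. Let $R_u$ be the law of the report of a group of size $u$. Every witness satisfies $0\le u-s\le W$, and there are at most $W$ witnesses.

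Let $\mathcal Y$ be the set of reports in the support of $R_s$ for which $\mathcal A$ holds and, if $\sigma<\infty$, the last entry is at least $s+W$. By (3), $R_s(\mathcal Y)$ is within $e^{-L}$ of $\mathsf P_s(\mathcal A)$.

*Step 1: every report in $\mathcal Y$ is plausible for some witness.* Fix $Y\in\mathcal Y$. From time $t_1$ on, its levels stay in $[m-W,m+1]$. So at time $t=\min\{\sigma,r\}-1$ it is in a crowded cell $(t,c)$. Assign $Y$ to one witness $u$ of that cell. This partitions $\mathcal Y$ into sets $\mathcal Y_u$. We claim that
$$\frac{R_s(Y)}{R_u(Y)}\ \le\ e^{1+2pW}\,\frac{\beta_s^t(c)}{\beta_u^t(c)}\ \le\ \frac{3\pi_sN_u}{W^4}.\tag{4}$$
The second inequality follows from $\beta_s^t(c)\le\pi_s$, $\beta_u^t(c)\ge B/N_u$ and (2).

For the first, suppose $\sigma<\infty$. Let $i=C(\sigma)-c$, and let $x$ be the last entry of $Y$. The probabilities of the earlier levels cancel, so
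$$\frac{R_s(Y)}{R_u(Y)}=\frac{\beta_s^t(c)}{\beta_u^t(c)}\cdot\frac{\binom{s-c}i}{\binom{u-c}i}\cdot(1-p)^{s-u}\cdot\frac{\Pr[Z=x-s]}{\Pr[Z=x-u]}.$$
The last three factors are at most $1$, $e^{2pW}$ and $e$, respectively. Here $x-u$ is in the support of $\mathcal Z$ because $x\ge s+W$.

Now suppose $\sigma=\infty$, so that $t=r-1$. If $u>c$, then $N_u\beta_u^t(c)\le2n\cdot uq_{r-1}<1$, which is impossible for a witness. Thus $u=c\le s\le u$, and both ratios in (4) equal one.

*Step 2: change of measure.* Let $h_u=R_s/R_u$ on $\mathcal Y_u$ and $h_u=0$ elsewhere. Put $a_u=R_s(\mathcal Y_u)$, and let $Y_\star$ be the target's report. The other reports are independent of $Y_\star$, and have the same law in all the experiments. Therefore
$$\mathsf E_s\big[\Phi\,1\{Y_\star\in\mathcal Y_u\}\big]=\mathsf E_u[\Phi\,h_u(Y_\star)]=\mathsf E_u[\Phi\,f_u],\tag{5}$$
where $f_u$ is the average of $h_u$ over the reports of all groups of size $u$, including the target. The last equality holds because, given all sizes, these reports are i.i.d. and $\Phi$ is symmetric.

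*Step 3: concentration.* There are at least $N_u/2$ groups of size $u$, except with probability $e^{-N_u/8}\le e^{-L}$. Condition on sizes for which this holds. By (4), $f_u$ is a sum of independent terms in $[0,6\pi_s/W^4]$. Its mean is $a_u\le\mathsf P_s(\mathcal A)\le(W+2)\pi_s\le2W\pi_s$. By (1), except with probability $2e^{-L}$,
$$|f_u-a_u|\le\pi_s\Big(\sqrt{24L/W^3}+6L/W^4\Big)\le\frac{\alpha\pi_s}W.$$
Also $f_u\le n$ always, by (4). Summing (5) over the witnesses and applying Lemma 7 on both sides gives
$$\Big|\mathsf P_s(E\cap\mathcal A)-\sum_ua_u\,\mathsf P_u(E)\Big|\le\frac{\alpha\pi_s}W\sum_u\mathsf P_u(E)+O(n^2e^{-L}).$$
By Lemma 9, $\mathsf P_u(E)\approx y$ for every witness. Since $\sum_ua_u=R_s(\mathcal Y)$, both claims follow. ∎

## B PROOF OF THEOREM 11

Let $d=\lceil\sqrt{r\ln n}\,\rceil$, which is at least $8$ for large $n$. If $e^{20d}\ge n^{1/3}$, the claim follows from Theorem 4. So assume $d<\ln(n)/60$. Then $r\le d$ and $r\ln n\le d^2$. Set
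$$\theta=\frac{d\,n^{-2/d}}{2e}\ge e^{-2d},\qquad\Gamma=\Big\lceil\frac{8d}\theta\Big\rceil\le45\,n^{2/d},\qquad A=100\,(8e)^d\le e^{4d}.$$
Note that $Ad\le n$. Suppose for contradiction that the expected overhead is at most $K=n^{2/3}e^{-20d}$.

The plan determines the overhead. Call a plan *cheap* if its overhead is at most $AK$. By Markov's inequality, this fails with probability at most $1/A$. The plan also determines the number $n_t$ of input positions that are still unsent after round $t$. We have $n_0=n$ and $n_r=0$.

### B.1 The Inputs and the Test

For $0\le i<2r$, let $M_i=\lceil n^{1/3}\rceil\Gamma^i$. Draw $i$ uniformly, and then draw an integer $m\in[M_i,2M_i)$ uniformly. Since $\Gamma^{2r}\le e^{12d}$, we have $n^{1/3}\le m\le n^{1/3}e^{12d}\le n^{8/15}$. Let $N=\lfloor n/(2m)\rfloor$. Then
$$AK\le n^{2/3}e^{-16d}\le\min\{\theta n/m,\;N/4\}.\tag{6}$$

Let $X$ be uniform on the set $\mathcal X$ of inputs in which each label in $[N]$ occurs $m$ times and label $0$ occurs $J=n-Nm\ge n/2$ times. Draw $g\in[N]$ uniformly. Obtain $X'$ from $X$ by changing $d$ random occurrences of $g$ to $0$. All these choices are independent of the plan.

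Let $E_m$ be the following event in the view of P2. At the end of some round $t$:

- P2 has received at least $n-\theta n/m$ records in total; and
- some non-blank pseudonym that it did not return before round $t$ has count in $(m-2d,\,m-d]$.

We will use the following estimate twice. Fix a set of at most $2\theta n/m$ positions. The probability that some label in $[N]$ occupies at least $d$ of them in $X$ is at most
$$N\binom md\Big(\frac{2\theta}m\Big)^d\le n\Big(\frac{2e\theta}d\Big)^d=\frac1n.\tag{7}$$

### B.2 The Event Is Rare on $X$

Fix a cheap plan. By (6), a round $t$ that triggers $E_m$ has $n_t\le2\theta n/m$. Apply (7) to the unsent positions after the first round that satisfies this inequality. Except with probability $1/n$, every label in $[N]$ has count above $m-d$ from then on. Label $0$ has count at least $n/2-n_t>m$.

It remains to consider dummy labels. Until such a label is returned, its count is determined by the plan. At most $2AK/n^{1/3}$ of them have a planned count that ever exceeds $n^{1/3}/2$, and $n^{1/3}/2\le m-2d$. Each has at most $r$ planned counts, and each count lies in the window for at most $d$ values of $m$. Every value of $m$ has probability at most $n^{-1/3}$. So a dummy label triggers $E_m$ with probability at most $2AKrd/n^{2/3}\le1/A$.

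Including the plans that are not cheap,
$$\Pr[E_m\text{ on }X]\le\frac1A+\frac1n+\frac1A\le\frac3A.\tag{8}$$

### B.3 The Event Is Less Rare on $X'$

Fix a cheap plan. Call $m$ *good* if no $t$ satisfies $\theta<mn_t/n<4d$. Only $t\in[r-1]$ can satisfy this. Each such $t$ excludes an interval of values of $m$ whose endpoints have ratio at most $\Gamma/2$, and this interval meets at most one range $[M_i,2M_i)$. So $m$ is good with probability at least $1/2$.

Fix a good $m$. There is then a round $t$ with
$$\mu:=mn_{t-1}/n\ge4d\qquad\text{and}\qquad n_t\le\theta n/m.$$
Call a position *late* if it is unsent after round $t-1$. Let $k$ be the number of late occurrences of $g$ in $X$. It is hypergeometric with mean $\mu$, so Chebyshev's inequality gives $\Pr[k<\mu/2]\le4/\mu\le1/d$.

When $k\ge\mu/2$, define a third input $X''$ by changing $d$ random *late* occurrences of $g$ in $X$ to $0$. Otherwise leave $X''$ undefined.

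*The event is likely on $X''$.* Run the protocol on $X$ and on $X''$ with the same randomness. The two runs agree up to and including the reply after round $t-1$.

Call a label *touched* if P2 returned it before round $t$, or if the plan sends one of its positions in $X$ more than once. At most $AK\le N/4$ labels are touched, and the set of touched labels is independent of $g$. By (7), except with probability $1/n$, fewer than $d$ occurrences of $g$ are unsent after round $t$. If this holds and $g$ is untouched, then on $X''$ its count after round $t$ lies in $(m-2d,m-d]$. By then P2 has received at least $n-n_t\ge n-\theta n/m$ records.

Hence $X''$ is defined and $E_m$ occurs on it with probability at least $1-1/d-1/4-1/n\ge1/2$.

*Comparing $X'$ with $X''$.* Fix $g$ and a possible value $x$ of $X''$. Let $j\le n_{t-1}$ be its number of late zeros. It has $k-d\ge\mu/4$ late occurrences of $g$. Counting the values of $X$ that can lead to $x$ gives
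$$\Pr[X'=x]=\frac{\binom{J+d}d}{\binom md\,|\mathcal X|},\qquad\Pr[X''=x]=\frac{\binom jd}{\binom kd\,|\mathcal X|}.$$
The ratio of the first to the second is at least
$$\Big(\frac{J\,(k-d)}{m\,j}\Big)^d\ge\Big(\frac{(n/2)(\mu/4)}{m\,n_{t-1}}\Big)^d=8^{-d}.$$
Averaging over $m$ and the plan, we obtain
$$\Pr[E_m\text{ on }X']\ge\Big(1-\frac1A\Big)\cdot\frac12\cdot\frac12\cdot8^{-d}\ge\frac{8^{-d}}5.\tag{9}$$

### B.4 The Contradiction

The inputs $X$ and $X'$ differ in $d$ records, and $d\delta\le1/A$. Apply group privacy for each value of $(m,X,X')$, average, and use (8):
$$\Pr[E_m\text{ on }X']\le e^d\cdot\frac4A=\frac{8^{-d}}{25}.$$
This contradicts (9). ∎
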